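# A Zoutendijk-type convergence criterion for bent line searches in bound-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set scheme BOPT of Neumaier and Azmi minimizes a function with Lipschitz continuous gradient over a box in $\mathbb R^n$ by searching along projected rays. Its convergence theorem needs a fixed positive lower bound on the cosines of the search angles. In the first part of this paper, we allow variable bounds $\delta_\ell$ and require only that $\sum_\ell\min(\delta_\ell,\dots,\delta_{\ell+m-1})^2=\infty$ for $m=\lfloor n^2/4\rfloor+n$, where $n\ge2$. Then the reduced gradient becomes arbitrarily small or the function values tend to $-\infty$, whether or not the iterates are bounded. The same alternative holds for a conjugate gradient method that is never restarted.

In the second part we prove a converse for the Euclidean norm, assuming $\sup\delta_\ell<(1+4\beta)^{-1/2}$, where $\beta$ is the line search parameter. The alternative then holds for all runs in all dimensions if and only if the series diverges for every $m$. In particular, Zoutendijk's condition $\sum\delta_\ell^2=\infty$ is insufficient, even for strictly convex quadratics. The value of $m$ used in dimension $n$ is optimal up to an additive term $O(n)$.

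**Contents**

1. Introduction
2. Bent line search methods
3. Some auxiliary results
4. The gain in a window
5. Convergence – variable angle bounds
6. A conjugate gradient method without restarts
7. Zigzagging – necessity of the criterion
8. Zigzagging – the size of the windows

## 1 Introduction

We study which search directions guarantee the convergence of line search methods for the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbf x:=\{x\in\mathbb R^n\mid \underline x\le x\le\overline x\},\tag{1}$$

where $f$ has a Lipschitz continuous gradient and the bounds may be infinite.

Without bounds, the classical answer goes back to Wolfe [16] and Zoutendijk [17]; see also Warth & Werner [15]. If the line search is efficient and the cosine between the $\ell$th direction and the negative gradient is at least $\delta_\ell>0$, it suffices that $\sum\delta_\ell^2=\infty$. With bounds, a step along a very good direction may be stopped almost at once, and the classical proof breaks down.

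The usual remedies restrict the method. Bertsekas [1] and Ferry et al. [6] give special treatment to variables close to a bound. Estimates of the active set are also used in the conjugate gradient methods of Pytlak [14] and Cheng & Li [4]. Calamai & Moré [3], Hager & Zhang [8], and Birgin et al. [2] rely on gradient projection steps.

The scheme BOPT of Neumaier & Azmi [9] needs neither device. (See [10] for a journal version and [11, 12] for the unconstrained theory; theorem numbers refer to [9].) Their main result, Theorem 11.1, assumes an angle condition on the working set with a constant bound $\delta_\ell=\delta$. It states that the method stops at a stationary point, or the reduced gradient $g_{\rm red}$ becomes arbitrarily small and some limit point is stationary, or the iterates are unbounded.

We replace the constant bound by the condition

$$\sum_{\ell=0}^\infty\ \min_{\ell\le k<\ell+m}\delta_k^2=\infty.\tag{$Z_m$}$$

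It gets stronger as $m$ grows, and $(Z_1)$ is Zoutendijk's condition. For nonincreasing $\delta_\ell$, all $(Z_m)$ are equivalent. Put

$$m_n:=\lfloor n^2/4\rfloor+n\qquad(n\ge2).$$

We prove (Theorem 5.1) that under $(Z_{m_n})$ every infinite run satisfies

$$\inf_\ell\|g_{\rm red}(x^\ell)\|_*=0\quad\text{or}\quad\lim_{\ell\to\infty}f(x^\ell)=-\infty.\tag{2}$$

Since unbounded iterates are covered, this also proves a corrected form of a conjecture in [9]. The proof rests on a lower bound for the gain in $m_n$ consecutive iterations (Theorem 4.2). The same bound yields (2) for a diagonally preconditioned conjugate gradient method that needs no angle test and no restart when the active set changes (Theorem 6.1).

We then show, for the Euclidean norm, that the criterion is sharp. If $\sup\delta_\ell<(1+4\beta)^{-1/2}$ and some $(Z_m)$ fails, then in all sufficiently large dimensions the scheme can converge to a nonstationary point of a quadratic with identity Hessian (Theorem 7.1). The number $(1+4\beta)^{-1/2}$ cannot be increased (Proposition 7.3). Finally, $m_n$ is exactly the number of iterations needed for a guaranteed gain (Proposition 8.1), and for $n\ge4$, condition $(Z_m)$ with $m=\lfloor n^2/4\rfloor-2$ does not imply (2) (Theorem 8.2). We do not obtain a necessary and sufficient condition for a single fixed dimension.

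## 2 Bent line search methods

Throughout, $n\ge2$ and $\underline x_i<\overline x_i$ for all $i$. We fix a **monotone norm**, so that $|s|\le|s'|$ (componentwise) implies $\|s\|\le\|s'\|$. Its dual norm $\|\cdot\|_*$ is monotone, too, and $\sum_i|y_is_i|\le\|y\|_*\|s\|$. The gradient $g$ of $f$ is assumed to satisfy, with some $\overline\gamma>0$,

$$\|g(x')-g(x)\|_*\le\overline\gamma\|x'-x\|\quad\text{for }x,x'\in\mathbf x.\tag{3}$$

We write $v_I$ for the vector obtained from $v$ by setting the components outside $I$ to zero. With the coordinate vectors $e^i$, the **width** of the box is

$$d:=\min_i\,(\overline x_i-\underline x_i)\|e^i\|\in\,]0,\infty].$$

An index $i$ is **free** at $x\in\mathbf x$ if $\underline x_i<x_i<\overline x_i$, and **active** otherwise. An active index with $g_i(x)\ne0$ is **freeable** if $-g_i(x)$ points into $[\underline x_i,\overline x_i]$, and **strongly active** if it points out. Let $I_-(x)$ be the set of free indices and $I_+(x)$ the set of free or freeable indices. The **reduced gradient** is $g_{\rm red}(x):=g(x)_{I_+(x)}$, and $x$ is **stationary** if it vanishes.

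The following is Algorithm 9.1 of [9] with the angle condition removed. We write $f_\ell:=f(x^\ell)$ and $g^\ell:=g(x^\ell)$, and $\pi$ denotes the componentwise projection to $\mathbf x$.

**2.1 Algorithm. (BOPT without angle condition)**

**Input:** $x^0\in\mathbf x$

**Parameters:** $0<\beta<\frac14$, $0<\rho<1/n$

For $\ell=0,1,\dots$, as long as $g_{\rm red}(x^\ell)\ne0$:

1. Choose the working set $I_\ell:=I_-(x^\ell)$ if $\ell>0$ and
$$\|g^\ell_{I_-(x^\ell)}\|_*^2\ge\rho\|g_{\rm red}(x^\ell)\|_*^2,\tag{4}$$
and $I_\ell:=I_+(x^\ell)$ otherwise. The iteration is **freeing** if $I_\ell\ne I_-(x^\ell)$.

2. Choose a direction $q^\ell$ with
$$q_i^\ell=0\ \text{ for }i\notin I_\ell,\qquad\nu_\ell:=-(g^\ell)^Tq^\ell>0,\tag{5}$$
$$g_i^\ell q_i^\ell\le0\ \text{ for all }i\quad\text{if the iteration is freeing.}\tag{6}$$

3. Choose $\alpha_\ell>0$ such that $x^{\ell+1}:=\pi[x^\ell+\alpha_\ell q^\ell]$ satisfies
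$$\mu_\ell|\mu_\ell-1|\ge\beta,\qquad\text{where }\mu_\ell:=\frac{f_\ell-f_{\ell+1}}{\alpha_\ell\nu_\ell}.\tag{7}$$

By (5) and (6), the search path starts with tangent $q^\ell$. Hence a step size with (7) exists if $f$ is bounded below on the path [9, Theorem 3.2]. A **run** is any sequence of iterations obeying these rules. The line search of [9] accepts its first trial step if this satisfies (7), so it reproduces every run when the directions are suitably scaled.

In every iteration,

$$\|g^\ell_{I_\ell}\|_*^2\ge\rho\|g_{\rm red}(x^\ell)\|_*^2.\tag{8}$$

We define the **slope** and the **length** of iteration $\ell$ by

$$\omega_\ell:=\nu_\ell/\|q^\ell\|,\qquad t_\ell:=\alpha_\ell\|q^\ell\|,$$

and call $\omega_\ell/\|g^\ell_{I_\ell}\|_*$ its **cosine**. A run **obeys the angle bounds** $\delta_\ell>0$ if

$$\omega_\ell\ge\delta_\ell\|g^\ell_{I_\ell}\|_*\quad\text{for all }\ell.\tag{9}$$

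Condition (7) permits two kinds of steps. We call an iteration **regular** if $\mu_\ell<1$; these are the steps of Goldstein [7], and they have $\beta\le\mu_\ell\le1-\beta$. We call it **fast** if $\mu_\ell>1$; then (7) is equivalent to $\mu_\ell\ge1+\eta$, where

$$\eta:=\tfrac12\big(\sqrt{1+4\beta}-1\big)\in\,]0,\beta[.$$

In both cases,

$$|\mu_\ell-1|\ge\eta,\qquad f_\ell-f_{\ell+1}=\mu_\ell\omega_\ell t_\ell\ge\beta\omega_\ell t_\ell.\tag{10}$$

## 3 Some auxiliary results

We split $\alpha_\ell q^\ell$ into the step actually taken and the part removed by the projection,

$$s^\ell:=x^{\ell+1}-x^\ell,\qquad r^\ell:=\alpha_\ell q^\ell-s^\ell.$$

Both $s_i^\ell$ and $r_i^\ell$ lie between $0$ and $\alpha_\ell q_i^\ell$, so $\|s^\ell\|\le t_\ell$ and $\|r^\ell\|\le t_\ell$. If $r_i^\ell\ne0$, we say that iteration $\ell$ **clips** the index $i$. In this case $r_i^\ell$ has the sign of $q_i^\ell$, and $x_i^{\ell+1}$ is the bound towards which $q_i^\ell$ points.

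**3.1 Proposition.** *In every iteration,*

$$\big|(\mu_\ell-1)\omega_\ell t_\ell-(g^\ell)^Tr^\ell\big|\le\tfrac12\overline\gamma t_\ell^2.\tag{11}$$

*Proof.* Since $(g^\ell)^Ts^\ell=-\omega_\ell t_\ell-(g^\ell)^Tr^\ell$, the left hand side equals $|f_\ell-f_{\ell+1}+(g^\ell)^Ts^\ell|$. By (3), this is at most $\frac12\overline\gamma\|s^\ell\|^2$. □

A **window** is a finite set $W$ of consecutive iterations, and its length is $T(W):=\sum_{k\in W}t_k$. An index $i$ is **stable** in $W$ if the numbers $g_i^k$ $(k\in W)$ are all positive or all negative.

**3.2 Proposition.** *Let $k\in W$ and $3\overline\gamma T(W)<2\eta\omega_k$. Then iteration $k$ clips a stable index $i$ such that $g_i^kq_i^k<0$ if the iteration is regular, and $g_i^kq_i^k>0$ if it is fast.*

*Proof.* Let $S$ be the set of stable indices, $U$ its complement, and $T:=T(W)$. For each $i\in U$ there is a $k'\in W$ with $g_i^kg_i^{k'}\le0$. Hence

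$$|g_i^k|\le|g_i^k-g_i^{k'}|\le\sum_{j,\,j+1\in W}|g_i^{j+1}-g_i^j|.$$

Monotonicity of the dual norm and (3) give

$$\|g_U^k\|_*\le\sum_{j,\,j+1\in W}\|g^{j+1}-g^j\|_*\le\overline\gamma T.$$

Using (11), $\|r^k\|\le t_k\le T$, and (10), we obtain

$$\big|(\mu_k-1)\omega_kt_k-(g_S^k)^Tr^k\big|\le\tfrac32\overline\gamma Tt_k<\eta\omega_kt_k\le|\mu_k-1|\omega_kt_k.$$

Thus $\sum_{i\in S}g_i^kr_i^k$ is nonzero and has the sign of $\mu_k-1$. The same holds for one of its terms, whose index has the required properties. □

## 4 The gain in a window

A familiar argument for active set methods is that at most $n$ consecutive steps within faces can end at a new bound; see, e.g., the proof of [2, Theorem 2.5]. There, progress is supplied by the step that leaves the face. Here this step may be arbitrarily short as well, and the same variable may be fixed and freed many times. We therefore count the two kinds of clipping separately.

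**4.1 Proposition.** *Let $W$ be a window and $\tau>0$.*

*(i) If $W$ contains $n+1$ regular iterations with slope at least $\tau$, then $T(W)\ge2\eta\tau/(3\overline\gamma)$.*

*(ii) If $W$ consists of $m_n$ iterations, all with slope at least $\tau$, then $T(W)\ge\min\{d,\,2\eta\tau/(3\overline\gamma)\}$.*

*Proof.* Suppose that $T(W)<2\eta\tau/(3\overline\gamma)$. For each $k\in W$ with $\omega_k\ge\tau$, select an index $i(k)$ as in Proposition 3.2.

(i) A regular iteration $k$ puts the variable $i=i(k)$ on the bound towards which $-g_i^k$ points. Strongly active indices never belong to the working set. Since $i$ is stable, induction shows that it is strongly active in all later iterations of $W$, so it is not clipped again. Hence different regular iterations have different indices $i(k)$. This is impossible for $n+1$ of them.

(ii) Suppose in addition that $T(W)<d$. Let $A$ and $B$ be the sets of indices selected in the regular and in the fast iterations, respectively, and put $a:=|A|$, $b:=|B|$. By the argument for (i), there are exactly $a$ regular iterations.

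A fast iteration $k$ puts the variable $i=i(k)$ on the bound towards which $+g_i^k$ points. A variable in $A\cap B$ would therefore visit both of its bounds, which forces $T(W)\ge d$. Hence $a+b\le n$.

A fast iteration has $g_i^kq_i^k>0$ for $i=i(k)$. By (6) it is not freeing, so it moves no active variable. Within a string of consecutive fast iterations, the selected indices are therefore distinct, and the string has at most $b$ members. There are at most $a+1$ maximal strings. Consequently,

$$m_n\le a+(a+1)b=(a+1)(b+1)-1\le\lfloor(n+2)^2/4\rfloor-1=m_n.$$

Equality holds throughout. This implies that $a+b=n$, that $b\ge1$ (as $m_n>n$), and that $W$ ends with a string of exactly $b$ fast iterations.

At the start of the last iteration $k$, all indices in $A$ and all indices in $B$ other than $i=i(k)$ are then active. As this iteration is not freeing, $q_i^k$ is the only nonzero component of $q^k$. Thus $(g^k)^Tq^k=g_i^kq_i^k>0$, contradicting (5). □

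**4.2 Theorem.** *Let $m:=m_n$; if all iterations are regular, we may instead take $m:=n+1$. Then any $m$ consecutive iterations of Algorithm 2.1 satisfy*

$$f_\ell-f_{\ell+m}\ge\beta\tau_\ell\min\Big\{d,\frac{2\eta\tau_\ell}{3\overline\gamma}\Big\},\qquad\text{where }\tau_\ell:=\min_{\ell\le k<\ell+m}\omega_k.\tag{12}$$

*If the run is infinite and the $f_\ell$ are bounded below, then*

$$\sum_\ell\tau_\ell^2<\infty.\tag{13}$$

*Proof.* By (10), $f_\ell-f_{\ell+m}\ge\beta\tau_\ell T(W)$ for $W=\{\ell,\dots,\ell+m-1\}$, so Proposition 4.1 gives (12). The sum over $\ell$ of the left hand sides is at most $m(f_0-\inf f_\ell)$. If this is finite then $\tau_\ell\to0$. The minimum in (12) is then eventually attained by its second term, and (13) follows. □

No angle condition was used, and the constants in (12) do not involve the dimension.

## 5 Convergence – variable angle bounds

**5.1 Theorem.** *Let $f$ satisfy (3), consider an infinite run of Algorithm 2.1, and let $m$ be as in Theorem 4.2. Suppose that the run obeys angle bounds $\delta_\ell$ satisfying $(Z_m)$, or that*

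$$\sup_{\ell\ge1}\ \|g^\ell_{I_\ell}\|_*^2\big(\omega_\ell^{-2}-\omega_{\ell-1}^{-2}\big)<\infty.\tag{14}$$

*Then:*

*(i) The alternative (2) holds.*

*(ii) If the $x^\ell$ are bounded, they have a stationary limit point $\widehat x$, and $f(\widehat x)=\lim f_\ell$.*

*(iii) If $x^\ell\to\widehat x$, then $g_{\rm red}(x^\ell)\to0$, and for every index $i$ strongly active at $\widehat x$ we have $x_i^\ell=\widehat x_i$ for all large $\ell$.*

*Proof.* (i) Suppose that the decreasing sequence $f_\ell$ is bounded below and $\|g_{\rm red}(x^\ell)\|_*\ge\varepsilon>0$ for all $\ell$. Under the first hypothesis, (8) and (9) give

$$\tau_\ell^2\ge\rho\varepsilon^2\min_{\ell\le k<\ell+m}\delta_k^2,$$

so $(Z_m)$ contradicts (13). Under the second hypothesis, let $\kappa>0$ bound the supremum in (14). By (8) and summation,

$$\omega_\ell^{-2}\le\omega_0^{-2}+\frac{\ell\kappa}{\rho\varepsilon^2}.$$

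Hence $\tau_\ell^2\ge c/(\ell+m)$ for some $c>0$, again contradicting (13).

(ii) The $f_\ell$ are now bounded, and no $g_{\rm red}(x^\ell)$ vanishes. By (i), there is a subsequence along which $g_{\rm red}(x^\ell)\to0$ and $x^\ell$ converges to some $\widehat x$. For all feasible $x$ near $\widehat x$ we have $I_+(\widehat x)\subseteq I_+(x)$. Therefore $g_i(\widehat x)=0$ for $i\in I_+(\widehat x)$, and $\widehat x$ is stationary. Since the $f_\ell$ decrease, they converge to $f(\widehat x)$.

(iii) Let $i$ be strongly active at $\widehat x$, say $\widehat x_i=\underline x_i$ and $g_i(\widehat x)=2\sigma>0$. From some iteration on, $g_i^\ell>\sigma$ and $x_i^\ell<\overline x_i$. By (i), one of these iterations has $|g_{\rm red}(x^\ell)_i|<\sigma$, which forces $x_i^\ell=\underline x_i$. From then on, $i$ remains strongly active. Upper bounds are treated in the same way. Since $\widehat x$ is stationary, all other indices have $g_i(\widehat x)=0$. Hence $g_{\rm red}(x^\ell)\to0$. □

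Constant $\delta_\ell$ gives Theorem 11.1 of [9]. (Only $0<\rho\le1$ was needed, so the case $n=1$ follows by adding a dummy variable.) But bounds as small as $\delta_\ell=((\ell+2)\log(\ell+2))^{-1/2}$ are now allowed. So are runs whose cosines are uncontrolled except on infinitely many windows of $m$ iterations, however far apart, on which they are at least a fixed $\delta>0$. Condition (14) is the analogue of the hypothesis used in [9, Theorem 4.1] for unconstrained problems.

It was conjectured in [9, Section 11] that an infinite run has $f_\ell\to-\infty$ unless the reduced gradients become arbitrarily small and there is a stationary limit point. Part (i) proves this without the clause on the limit point. That clause must be omitted, since $e^{-x_1}+e^{-x_2}$ is bounded below on $x\ge0$ and has no stationary point.

Our proof also avoids Proposition 10.3 of [9], which asserts that the projection becomes negligible for short steps with the sign property (6). This fails when free variables approach a bound. For $f(x)=x$ on $[0,\infty[$ with $x^\ell=\ell^{-2}$, $q^\ell=-1$ and $\alpha_\ell=1/\ell$, the quotient $(\pi[x^\ell+\alpha_\ell q^\ell]-x^\ell)/\alpha_\ell$ tends to $0$ rather than $-1$.

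## 6 A conjugate gradient method without restarts

The unconstrained conjugate gradient method of [9, Section 7] takes the direction closest to the previous one among those with a prescribed directional derivative. For use within BOPT, [9] prescribes a restart after each change of the working set, and the angle condition must be enforced. We show that global convergence requires neither.

Let $D$ be a positive definite diagonal matrix, and use the norm belonging to the inner product $\langle p,q\rangle:=p^TDq$. Let $C_\ell$ be the closed convex set of directions satisfying (5) and (6) with $\nu_\ell=1$. Starting with $q^{-1}:=0$, define

$$q^\ell:=\operatorname*{argmin}_{q\in C_\ell}\|q-\theta_\ell q^{\ell-1}\|,\qquad\theta_\ell\in[0,1].\tag{15}$$

The choice $\theta_\ell=0$ is a restart, and $\theta_\ell=1$ for all $\ell$ gives a method without restarts. Write $g:=g^\ell$, $I:=I_\ell$ and $v:=\theta_\ell q^{\ell-1}$. If the iteration is not freeing,

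$$q^\ell=v_I-\frac{1+g^Tv_I}{\|g_I\|_*^2}\,D^{-1}g_I.$$

Otherwise, (15) is a separable quadratic program with bounds and one equation, which can be solved in $O(n)$ operations (Pardalos & Kovoor [13]). This possibility was already noted in [9].

**6.1 Theorem.** *For any choice of the $\theta_\ell\in[0,1]$, the directions (15) are well-defined and satisfy (14). Hence, under (3), the conclusions of Theorem 5.1 hold for every infinite run with these directions.*

*Proof.* Since $D$ is diagonal, $p:=-D^{-1}g_I/\|g_I\|_*^2$ belongs to $C_\ell$, so $C_\ell$ is not empty. Every $q\in C_\ell$ satisfies $\langle p,q\rangle=\|g_I\|_*^{-2}=\|p\|^2$. Thus $h:=q^\ell-p$ is orthogonal to $p$. The optimality condition $\langle v-q^\ell,p-q^\ell\rangle\le0$ for (15) gives

$$\|h\|^2=\langle q^\ell,h\rangle\le\langle v,h\rangle\le\|q^{\ell-1}\|\,\|h\|.$$

Therefore

$$\|q^\ell\|^2=\|h\|^2+\|p\|^2\le\|q^{\ell-1}\|^2+\|g_I\|_*^{-2}.\tag{16}$$

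As $\omega_\ell=1/\|q^\ell\|$, the supremum in (14) is at most $1$. □

Without bounds, recursions of the form (16) appear in Dai & Yuan [5] and in [9, Theorem 7.2].

## 7 Zigzagging – necessity of the criterion

From now on the norm is Euclidean, and

$$\delta^*:=(1+4\beta)^{-1/2}=\frac1{1+2\eta}.$$

The next construction spends all iterations with good angles on very short fast steps, each of which fixes a variable that ought to be free. These variables are freed again when a poor angle is permitted.

**7.1 Theorem.** *Let $\delta_\ell>0$ and $\overline\delta:=\sup\delta_\ell<\delta^*$, and suppose that $(Z_m)$ fails for some $m$. Then for every sufficiently large $n$ and every $\rho\in\,]0,1/n[$ there are a bounded box in $\mathbb R^n$, a quadratic $f$ with identity Hessian, and an infinite run obeying the angle bounds $\delta_\ell$ such that $\|g_{\rm red}(x^\ell)\|\ge\frac12$ for all $\ell$ and the $x^\ell$ converge to a nonstationary point.*

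*Proof.* **The problem.** Fix $\delta\in\,]\overline\delta,\delta^*[$, and put $\lambda:=2/(1+\delta)>1$ and $K:=2m$. Since $\delta<\delta^*$, we have $1/(\lambda\delta)=(1+\delta)/(2\delta)>1+\eta$. Hence there is an $M>1$ with

$$\mu^*:=\frac{1-(\lambda-1)/M}{\lambda\delta}>1+\eta.$$

Let $n\ge\max(K+3,\lambda^K)$ and $\rho<1/n$. We write $x=(z,u)$ with $u=(u_0,\dots,u_{n-2})$ and minimize

$$f(x):=\tfrac12z^2+\tfrac12\|u-c\|^2\quad\text{on }[-R,R]\times[0,1]^{n-1}.$$

Here $R\ge1$ will be fixed at the end, and

$$c_0:=1,\qquad c_i:=\sqrt{\lambda^i-\lambda^{i-1}}\quad(1\le i\le K),\qquad c_{K+1}:=\sqrt{\sqrt\lambda/\rho-\lambda^K},$$

while the remaining $c_i$ vanish. Thus $\sum_{i\le k}c_i^2=\lambda^k$ for $k\le K$, and $\rho\|c\|^2=\sqrt\lambda$.

We say that $x$ is in **state** $k\in\{0,\dots,K\}$ if $u_0,\dots,u_k$ are positive and the other $u_i$ vanish. As $x\to0$ in state $k$, the two sides of (4) tend to $\lambda^k$ and $\sqrt\lambda$, respectively. So an iteration $\ell>0$ starting near zero is freeing in state $0$ and not freeing in the other states.

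**Fixing steps.** In state $k\ge1$, let $q$ have the component $c_i$ for $u_i$ $(i<k)$, the component $-c_k$ for $u_k$, and zeros elsewhere. Take $\alpha:=Mu_k/c_k$. For small $x$, the step leads to state $k-1$, and the nonzero components of $s/\alpha$ are $c_0,\dots,c_{k-1},-c_k/M$. We have $\|q\|^2=\lambda^k$, and as $x\to0$,

$$\nu\to\lambda^{k-1}-c_k^2=\delta\lambda^k,\qquad\frac{f(x)-f(x+s)}\alpha\to\lambda^{k-1}-\frac{c_k^2}M.$$

Hence the cosine tends to $\delta>\overline\delta$, and $\mu\to\mu^*>1+\eta$. Each $u_i$ grows by at most $Cu_k$, where $C$ is a constant.

**Freeing steps.** In state $0$ with $\zeta:=|z|>0$, let $\zeta'>0$ and $k\in\{0,\dots,K\}$ be given, and put $h:=\zeta+\zeta'$. Let $q$ have the component $-h\operatorname{sign}z$ for $z$, the component $\zeta'h$ for $u_0$, the component $h^3$ for each of $u_1,\dots,u_k$, and zeros elsewhere. Take $\alpha:=1$.

For small $x$ and $h$, (6) holds, nothing is clipped, and the new point is in state $k$ with $|z|=\zeta'$. As $x\to0$ and $h\to0$,

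$$\nu=\zeta h+(1-u_0)\zeta'h+O(h^3)=h^2(1+o(1)),\qquad\|q\|^2=h^2(1+o(1)).$$

Hence $\mu=1-\|q\|^2/(2\nu)\to\frac12$, and the cosine is $h(1+o(1))/\|c\|$.

Consequently, there is an $\varepsilon\in\,]0,\frac12[$, independent of $R$, with the following property. Whenever $\|x\|\le\varepsilon$ and $h\le\varepsilon$, both kinds of steps obey the rules of Algorithm 2.1, fixing steps have cosine at least $\overline\delta$, and freeing steps have cosine at least $\zeta/(2\|c\|)$.

**The run.** Let $\ell_j$ minimize $\delta_\ell$ over $jm\le\ell<(j+1)m$, and put

$$k_j:=\ell_{j+1}-\ell_j-1\le K,\qquad\zeta_j:=2\|c\|\delta_{\ell_j},\qquad h_j:=\zeta_j+\zeta_{j+1}.$$

Since $(Z_m)$ fails, $\sum h_j^2<\infty$.

For some $J\ge1$, let $x^{\ell_J}$ be the point in state $0$ with $z=u_0=\zeta_J$. For $j\ge J$, cycle $j$ consists of a freeing step in iteration $\ell_j$, with $\zeta'=\zeta_{j+1}$ and $k=k_j$, followed by $k_j$ fixing steps. It ends in state $0$ with $|z|=\zeta_{j+1}$.

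During cycle $j$ we have $|z|\le h_j$ and $u_i\le(1+C)^Kh_j^3$ for $i\ge1$, and $u_0$ grows by at most $h_j^2+KC(1+C)^Kh_j^3$. These increments are summable. If $J$ is large enough, induction therefore shows that $\|x^\ell\|\le\varepsilon$ for $\ell\ge\ell_J$, and $h_j\le\varepsilon$ for $j\ge J$. So all these iterations are valid and satisfy (9).

The variable $u_0$ increases to a limit in $]0,\varepsilon]$, and all other variables tend to zero. Since $u_0$ is free with partial derivative $u_0-1<-\frac12$, the reduced gradient has norm at least $\frac12$ at all iterates and at their limit.

It remains to supply the iterations $\ell<\ell_J$. For these we put $x^\ell:=(Z^{\ell_J-\ell},u^{\ell_J})$ with $Z>1$, and take $q^\ell:=x^{\ell+1}-x^\ell$, $\alpha_\ell:=1$ and $R:=2Z^{\ell_J}$. Only the free variable $z$ moves, and it moves downhill, so (5) and (6) hold for either working set. The quotients $\mu_\ell$ lie in $[\frac12,\frac12+\frac1{2Z}]$, and the cosines are at least $Z/\sqrt{Z^2+\|c\|^2}$. Thus (7) and (9) hold for large $Z$. □

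Theorems 5.1 and 7.1 together give the following characterization.

**7.2 Corollary.** *For the Euclidean norm and positive $\delta_\ell$ with $\sup\delta_\ell<\delta^*$, the following are equivalent.*

*(i) $(Z_m)$ holds for every $m$.*

*(ii) For all $n$, all $\rho\in\,]0,1/n[$ and all problems (1) with (3), every infinite run obeying the angle bounds $\delta_\ell$ satisfies (2).*

*(iii) Statement (ii) holds for quadratics with identity Hessian on bounded boxes.*

For the value $\beta=0.02$ suggested in [9], we have $\delta^*>0.96$. Given $m\ge2$, put $\delta_\ell:=0.96/(\ell+1)$ if $m$ divides $\ell$, and $\delta_\ell:=0.96$ otherwise. Then $(Z_1)$ holds but $(Z_m)$ fails. So the scheme can fail although a proportion of its iterations arbitrarily close to one has cosine at least $0.96$.

The number $\delta^*$ in Corollary 7.2 cannot be replaced by a larger one.

**7.3 Proposition.** *Let $\delta^*<\delta\le1$. Put $\delta_\ell:=\delta$ for even $\ell$ and $\delta_\ell:=\delta/(\ell+1)$ for odd $\ell$. Then $(Z_2)$ fails, but under (3), every infinite run obeying these angle bounds satisfies (2).*

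*Proof.* The terms of $(Z_2)$ are $O(\ell^{-2})$, so the series converges. Suppose that (2) fails. Then the $f_\ell$ are bounded below, and by (8), $\|g^\ell_{I_\ell}\|\ge\varepsilon$ for all $\ell$ and some $\varepsilon>0$.

In an even iteration we have $\sum_i|g_iq_i|\le\nu/\delta$ and $\sum_ig_iq_i=-\nu$. Thus the positive terms $g_iq_i$ sum to at most $\eta'\nu$, where $\eta':=(1-\delta)/(2\delta)<\eta$. It follows that $g^Tr\le\eta'\omega t$. If the iteration is fast, (10) and (11) give

$$t\ge2(\eta-\eta')\omega/\overline\gamma\ge2(\eta-\eta')\delta\varepsilon/\overline\gamma.$$

A window of $2n+2$ iterations contains $n+1$ even ones. Either one of them is fast, or Proposition 4.1(i) applies with $\tau=\delta\varepsilon$. Hence all such windows have length at least some $T_0>0$, and (10) gives

$$f_\ell-f_{\ell+2n+2}\ge\frac{\beta\delta\varepsilon T_0}{\ell+2n+2}.$$

The left hand sides have a finite sum while the right hand sides do not, a contradiction. □

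## 8 Zigzagging – the size of the windows

With regular steps only, windows of $n+1$ iterations suffice. We now show that fast steps make the quadratic size $m_n$ unavoidable.

**8.1 Proposition.** *For all $n\ge2$ and all admissible $\beta,\rho$ there are a linear function on the nonnegative orthant and a number $\tau>0$ such that some runs of $m_n-1$ iterations have all slopes at least $\tau$ and arbitrarily small total gain. Thus $m_n$ cannot be reduced in (12).*

*Proof.* Let $a,b\ge1$ with $a+b=n$, and choose $\xi>0$ with $a\xi^2<\rho/2$. We minimize

$$f(v,u):=\xi\sum_{i=1}^av_i-\sum_{j=1}^bu_j\quad\text{for }v\ge0,\ u\ge0.$$

All gradient components have modulus at most $1$. If some $u_j$ is free, the left side of (4) is at least $1>\rho n$, so (4) holds. If $u=0$, the left side is less than $\rho$ and the right side is at least $\rho$. Thus an iteration $\ell>0$ is freeing exactly when $u=0$.

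We start with all $v_i=1$ and all $u_j=\sigma$, where $\sigma>0$ is small. Then the first iteration is not freeing. We use two kinds of steps with $\alpha=1$, and list only the nonzero components of $q$.

* Step $U_j$ has the component $-2u_j$ for $u_j$. In addition, it has the component $-3u_j/\xi$ for $v_a$ if $v_a>0$, and the component $3u_j$ for $u_b$ if $v_a=0$ and $j<b$. Provided that $v_a$ is not clipped, it has $\nu=u_j$ and $\mu=2$. It sets $u_j$ to zero.
* Step $V_i$ starts from $u=0$. It has the component $-2v_i$ for $v_i$ and the component $\sigma$ for every $u_j$. It satisfies (6), sets $v_i$ to zero and all $u_j$ to $\sigma$, and has $\mu=(\xi v_i+b\sigma)/(2\xi v_i+b\sigma)$.

For $i=1,\dots,a$ we perform $U_1,\dots,U_b,V_i$, and we finish with $U_1,\dots,U_{b-1}$. Before $V_a$ we have $v_a\ge1-3ab\sigma/\xi$. For small $\sigma$, therefore, no $U_j$ clips $v_a$, and each $V_i$ has $\mu$ so close to $\frac12$ that (7) holds.

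This is a run of $(a+1)(b+1)-2$ iterations, and this number equals $m_n-1$ for $a=\lfloor n/2\rfloor$. Multiplying all points and directions by $\varepsilon>0$ preserves the working sets, the slopes and the quotients $\mu$, and multiplies the gain by $\varepsilon$. □

With two more variables, this pattern can be repeated forever.

**8.2 Theorem.** *For all $n\ge4$ and all admissible $\beta,\rho$ there are a quadratic function on a bounded box in $\mathbb R^n$ and an infinite run with $\|g_{\rm red}(x^\ell)\|\ge1$ for all $\ell$, which obeys angle bounds satisfying $(Z_m)$ for $m=\lfloor n^2/4\rfloor-2$.*

*Proof.* Put $a:=\lfloor n/2\rfloor-1$ and $b:=\lceil n/2\rceil-1$, so that $a+b=n-2$ and $(a+1)(b+1)-2=m$. Choose $\xi$ and $\sigma$ for these $a,b$ as in the preceding proof, and let

$$f(v,u,w,z):=\xi w\sum_{i=1}^av_i-\sum_{j=1}^bu_j+\tfrac12z^2,\qquad v_i,u_j\in[0,1],\quad w,z\in[-2,2].$$

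All iterates will have $w=\pm1$, and $u,v,z$ will be uniformly as small as we wish. Hence $\|g_{\rm red}\|\ge1$, the partial derivatives with respect to $w$ and $z$ are small, and as before an iteration is freeing exactly when $u=0$.

Fix $\theta\in\,]0,1[$ with $(1-\theta^2)/4>\beta$, and let $\kappa>0$ be small. A cycle starts at a point with

$$w=1,\qquad z=\zeta>0,\qquad v_i=\kappa\zeta^2,\qquad u_j=\sigma\kappa\zeta^2.$$

Keeping $w$ and $z$ fixed, we first perform the $m$ steps of the preceding proof, scaled by $\kappa\zeta^2$. Their slopes do not depend on $\zeta$, and $\|g\|\le\sqrt n$. So their cosines are at least some $\delta>0$ independent of the cycle. Afterwards, $u_b$ is the only nonzero component of $(v,u)$.

We then make three steps with $\alpha=1$ and $q$ equal to the displacement. Each of them multiplies $z$ by $\theta$ and makes the following further changes.

1. Set $w:=-1$ and $u_b:=0$. Only free variables move.
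2. Set all $v_i:=\kappa(\theta^3\zeta)^2$ and all $u_j:=\sigma\kappa(\theta^3\zeta)^2$. This iteration is freeing. Since $w=-1$, all $v_i$ and $u_j$ are freeable, and (6) holds.
3. Set $w:=1$. Only free variables move.

In each of these steps, with $z\ge\theta^2\zeta$ denoting the value before the step, we have $\nu=(1-\theta)z^2+O(\kappa\zeta^2)$, and the gain is $\frac12(1-\theta^2)z^2+O(\kappa\zeta^2)$. The implied constants do not depend on $\kappa$ or $\zeta$. Hence $\mu\to(1+\theta)/2$ as $\kappa\to0$, uniformly in $\zeta$. By the choice of $\theta$, (5) and (7) hold for small $\kappa$.

We have reached the start of a new cycle, with $\theta^3\zeta$ in place of $\zeta$. A sufficiently small initial $\zeta$ therefore gives an infinite run. Take its cosines as the $\delta_\ell$. Then every cycle contributes at least $\delta^2$ to the series in $(Z_m)$. □

Thus, for $n\ge4$, the smallest $m$ for which $(Z_m)$ guarantees (2) in dimension $n$ lies between $\lfloor n^2/4\rfloor-1$ and $\lfloor n^2/4\rfloor+n$.
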